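\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Image matching by smooth incompressible flows\\ at polylogarithmic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of carrying one planar image to another by a divergence-free flow field is studied when the field is measured in a norm of high order. For every fixed $k$, any permutation of the pixels of side $2^{-n}$ in a compact part of the domain is shown to agree, outside a set of measure $\eps$, with the flow of a field whose $C^k$ norm is $O(n^2\log n+n\log(1/\eps))$. At a fixed accuracy, two images with the same histogram which are resolved by these pixels are matched with norm $O(n\log n)$, and order $n$ is necessary in general. For bounded nonnegative $BV$ images which vanish near the boundary, the optimal value of the $H^3$-regularized interpolation problem of Chen and Lorenz is determined by the two histograms, up to the regularization parameter $\lambda$ times a power of $\log(1/\lambda)$. Finally, for a fixed image and accuracy, the effect of a field of $H^1$ cost at most $\Lambda\ge2$ is reproduced by a field of $C^k$ norm $O(\Lambda\log\Lambda)$.
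\end{abstract}

\section{Introduction}

Frames between two given images are usually generated by estimating a motion and moving the first image along it. In the optimal control approach of Borz\`i, Ito and Kunisch \cite{BIK} the motion is the control in a transport equation. Chen and Lorenz \cite{CL} required the flow field to be divergence free, penalized its $H^3$ norm and proved that optimal controls exist for $BV$ images. Their computations use an $H^1$ penalty instead, and they modify their iteration in order to reduce the remaining mismatch. Existence has since been studied under weaker assumptions \cite{HC,JU}. These results do not say how well such a model can match two images. How large must a flow field be to carry one image close to another, and how does the answer depend on the order of the penalty?

An incompressible flow preserves the histogram. For approximate matching this is the only obstruction, since measure preserving maps are limits of volume preserving diffeomorphisms \cite{BG}. Reachability and the cost of a transfer were recently discussed from a geometric point of view in \cite{EIB}. The closest quantitative result known to us is due to Yao and Zlato\v{s} \cite[Theorem 1.6]{YZ}. They carry a set which is resolved at scale $2^{-n}$ to a rectangle, with an error of order $\kappa$, by a field with
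\begin{equation}\label{eq:yz}
\sup_t\|\nabla b(t)\|_{L^p}\le C\kappa^{-1+1/p}\,n^{2-1/p},\qquad 1\le p\le\infty .
\end{equation}
Their flows, like those of \cite{ACM}, act in cells of decreasing size. In a norm with more than one derivative, stirring all cells of side $2^{-n}$ costs a power of $2^n$. Indeed, Crippa and Schulze \cite{CS} proved that flows of cellular type then mix at most polynomially fast. Smooth random flows do mix exponentially fast \cite{BBP,BCG}, but these results give no way to reach a prescribed pattern. One might therefore expect that an $H^3$ penalty makes the matching of fine patterns exponentially more expensive than an $H^1$ penalty.

In this paper we show that it does not. We work in a bounded convex planar domain, with images taking values in $[0,1]$ and with a fixed but arbitrary order $k$.
\begin{itemize}
\item Every permutation of the pixels of side $2^{-n}$ in a fixed compact window is realized, outside a set of measure $\eps$, with $C^k$ norm $O(n^2\log n+n\log(1/\eps))$ (Theorem~\ref{thm:perm}). The order $\log(1/\eps)$ cannot be improved.
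\item At a fixed accuracy, images with equal histograms which are resolved at scale $2^{-n}$ are matched with $C^k$ norm $O(n\log n)$ (Theorem~\ref{thm:match}). This improves the growth in $n$ of \eqref{eq:yz} for every $p>1$, in a stronger norm, and it is optimal up to the factor $\log n$.
\item For $BV$ images which vanish near the boundary, the optimal value in \cite{CL} exceeds the bound given by the histograms by at most $\lambda(\log(1/\lambda))^{4+o(1)}$ (Theorem~\ref{thm:value}). Some condition at the boundary is necessary.
\item For a fixed initial image and accuracy, a field of $H^1$ cost at most $\Lambda\ge2$ can be replaced by one of $C^k$ norm $O(\Lambda\log\Lambda)$ (Theorem~\ref{thm:h1}). Mollification together with the stability estimates of \cite{CDL} gives a bound which is exponential in $\Lambda$.
\end{itemize}

The proof has two main steps. First, we show that a smooth flow can cut a rectangle in two at cost $O(\log(1/\delta))$, losing only a strip of width $\delta$. With such cuts we load a square of the image onto a horseshoe with thin gaps. Second, a field which varies from pixel to pixel is cheap in $C^k$ if its amplitude is $2^{-O(kn)}$, and $O(kn)$ steps of the horseshoe magnify the resulting displacement to order one. In this way every particle can look up its next move in a table.

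Several ingredients are borrowed. The use of a horseshoe as the tape of a computer is due to Moore \cite{Moore}, and an area preserving version on a null Cantor set appears in \cite{CMPP}. Horseshoes of positive measure go back to Bowen \cite{Bowen}. We also use the switching network of Bene\v{s} \cite{Benes}, Bennett's method of erasing an auxiliary bit \cite{Bennett}, linear hashing \cite{CW}, and the commutator trick familiar from transformation groups. Storing a table at a very small amplitude resembles bit extraction for deep networks \cite{Yar}.

\section{Modeling}

Throughout, $\Omega\subset\R^2$ is bounded, convex and open, and $T>0$ and the integer $k\ge1$ are fixed. An \emph{image} is a measurable function $\Omega\to[0,1]$. Null sets are ignored, all rectangles have sides parallel to the axes, and $0<\eps\le1/2$. For a divergence-free field $b$ which vanishes on $\partial\Omega$ we consider
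\[
\partial_tu+b\cdot\nabla u=0,\qquad u(0)=u_0 .
\]
The state at time $T$ is $S(u_0,b)=u_0\circ\Phi_b^{-1}$, where $\Phi_b$ is the measure preserving time-$T$ map of $b$. The problem of \cite{CL} is to minimize
\begin{equation}\label{eq:J}
J_\lambda(b)=\frac12\|S(u_0,b)-u_T\|_{L^2(\Omega)}^2+\frac\lambda2\int_0^T\|\nabla\Delta b(t)\|_{L^2(\Omega)}^2\,dt
\end{equation}
over the divergence-free $b\in L^2([0,T];H^3_0(\Omega)^2)$. The penalty is equivalent to the squared norm of this space.

Let $u^*$ be the decreasing rearrangement of $u$. Two images have the \emph{same histogram} if their rearrangements agree. Rearrangement does not increase $L^2$ distances, and $S(u_0,b)^*=u_0^*$. Hence
\begin{equation}\label{eq:d}
J_\lambda(b)\ge\frac{d^2}{2},\qquad d:=\|u_0^*-u_T^*\|_{L^2(0,|\Omega|)} .
\end{equation}

\begin{definition}[Pixels and windows]
The \emph{pixels of level $n$} are the squares $2^{-n}(z+[0,1)^2)$, $z\in\mathbb Z^2$. A \emph{window} is a union $K$ of pixels of some level $n_0\ge2$ with $\overline K\subset\Omega$. For $n\ge n_0$, $E_nu$ denotes the function on $K$ obtained by averaging $u$ over each pixel of level $n$. If $\pi$ is a permutation of these pixels, $P_\pi:\Omega\to\Omega$ translates each of them onto its image under $\pi$ and is the identity outside $K$.
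\end{definition}

Every compact subset of $\Omega$ is contained in a window.

\begin{definition}[Flows and their cost]
Let $W\subset\R^2$ be open and write $\nabla^\perp H=(\partial_yH,-\partial_xH)$. A \emph{flow in $W$} is a finite composition of time-one maps of fields $\nabla^\perp H_j$ with $H_j\in C_c^\infty(W)$. Its \emph{cost} is $\sum_j\|\nabla^\perp H_j\|_{C^k}$.
\end{definition}

Given a flow in $\Omega$, run its fields one after another, with durations proportional to their norms and with speeds adjusted accordingly. This writes the flow as $\Phi_b$, where $b$ is piecewise constant in time, each $b(t)$ is divergence free and belongs to $C_c^\infty(\Omega)^2$, and
\[
\|b\|_k:=\sup_{0\le t\le T}\|b(t)\|_{C^k}=\frac{\text{cost}}{T}.
\]
We call such a field a \emph{smooth control}. It is admissible in \eqref{eq:J}.

\section{Analysis of Realizability}

We first collect rules for combining flows and show how to cut. We then permute the pixels of a square without regard to its surroundings. Finally we restore the surroundings and pass to a whole window.

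\subsection{Basic Rules}

\begin{definition}[Realization]
Let $F:A\to A'$ be a measure preserving bijection between subsets of $W$. It is \emph{realized with cost $c$ and error $\eps$} if some flow $\Phi$ in $W$ of cost at most $c$ satisfies $|\{z\in A:\Phi z\ne Fz\}|\le\eps$. It is \emph{realized exactly} if $\Phi=F$ on $A$.
\end{definition}

Nothing is required of $\Phi$ outside the domain $A$ of $F$. Conjugation by a fixed similarity changes costs and errors by constant factors only.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(i)] Costs and errors add under composition and are unchanged under inversion.
\item[(ii)] Let $F:A\to A$ be realized with cost $c$ and error $\eps$. Let $G:W\to W$ be the identity outside $A$ and be realized with cost $c'$ and error $\eps'$. Then the map $W\to W$ which equals $F^{-1}GF$ on $A$ and the identity elsewhere is realized with cost $2c+c'$ and error $3\eps+\eps'$.
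\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because all maps preserve measure. For (ii), let $\Phi$ and $\Psi$ realize $F$ and $G$, and put $A_1=\{z\in A:\Phi z=Fz\}$. The flow $\Phi^{-1}\Psi\Phi$ equals $\Phi^{-1}G\Phi$ outside a set of measure at most $\eps'$. If $z\in A_1$ and $GFz\in F(A_1)$, then $\Phi^{-1}G\Phi z=F^{-1}GFz$. This covers $A$ up to measure $2\eps$.

If $z\notin A$, then $\Phi z\notin\Phi(A_1)=F(A_1)$. Since $|A\setminus F(A_1)|\le\eps$, all such $z$ outside a set of measure $\eps$ satisfy $\Phi z\notin A$, and then $\Phi^{-1}G\Phi z=z$.
\end{proof}

In Sections~\ref{sec:cut} and~\ref{sec:square} we take $W=\R^2$. There the constants depend only on $k$, and all Hamiltonians are supported in a disc about the origin whose radius is an absolute constant.

\subsection{Cutting at Logarithmic Cost}\label{sec:cut}

For $0<\delta\le1/2$ put $A_\delta^\pm=\{(x,y):\delta\le\pm x\le1,\ |y|\le1\}$. Let $O_\delta$ be the map on $A_\delta^+\cup A_\delta^-$ which translates $A_\delta^\pm$ by $(\pm1,0)$.

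\begin{lemma}[Opening a gap]\label{lem:gap}
$O_\delta$ is realized exactly with cost $C\log(1/\delta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a crude bound.} Let $\zeta$ be smooth with $\zeta(x)=\pm1$ for $\pm x\ge1$, and let $\chi\in C_c^\infty((-3,3)^2)$ equal $1$ on $[-2,2]^2$. The time-one map of the Hamiltonian $y\,\zeta(x/\delta)\chi(x,y)$ realizes $O_\delta$ exactly with cost $C\delta^{-k-1}$.

\emph{Step 2: pulling the two pieces away from the axis.} Fix an even $w\in C_c^\infty((-2,2))$ with $0\le w\le1$ and $w=1$ on $[-1,1]$. Put
\[
\psi(x)=x\,w(x)^2,\qquad H(x,y)=\psi(x)\psi(y),\qquad \ell=\log(1/\delta),
\]
and let $U$ be the time-$\ell$ map of
\begin{equation}\label{eq:ode}
\dot x=\psi(x)\psi'(y),\qquad \dot y=-\psi'(x)\psi(y).
\end{equation}
Its cost is $C\ell$. It preserves $H$, the square $[-2,2]^2$ and the half planes $\{\pm x>0\}$. We claim that
\begin{equation}\label{eq:claim}
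U(A_\delta^\pm)\subset2A_{\delta'}^\pm,\qquad \delta'=c\,\ell^{-2}\le\tfrac14,
\end{equation}
for an absolute constant $c>0$.

By symmetry it suffices to consider $(x_0,y_0)\in A_\delta^+$. Put $h=H(x_0,y_0)=x_0y_0$, and let $\dot\xi=\psi(\xi)$, $\xi(0)=x_0$. Then $\psi(\xi)>0$ for all times, and $\xi$ reaches $1$ at time $t_1=\log(1/x_0)\le\ell$. For $t\ge t_1$ we have
\[
\frac{d}{dt}\,\psi(\xi)^{-1/2}=-\big(\sqrt\psi\,\big)'(\xi).
\]
The right side is bounded, because $\sqrt{\psi(x)}=\sqrt x\,w(x)$ on $[1,2]$. Therefore
\[
\frac1{\psi(\xi(t))}\le(1+C_1\ell)^2\le C_2\ell^2=:\frac1{h_0}\qquad(t_1\le t\le\ell),
\]
where $h_0\le1$.

Suppose that $|h|\le h_0$. Then the curve $(\xi,h/\psi(\xi))$ stays in $\{|y|\le1\}$ up to time $\ell$. For $t\le t_1$ this follows from $|h|/\xi\le|y_0|$, and for $t\ge t_1$ from the last estimate. In this strip $\psi(y)=y$ and $\psi'(y)=1$, so the curve solves \eqref{eq:ode}. It is therefore the trajectory of $(x_0,y_0)$, and it ends in $\{x\ge1\}$. If $|h|>h_0$, then $|H(x,y)|\le2|x|$ shows that the trajectory stays in $\{x>h_0/2\}$. This proves \eqref{eq:claim} with $\delta'=h_0/4$.

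\emph{Step 3: reduction to a wider gap.} Assume that $O_{\delta'}$ is realized exactly with cost $c'$. Apply $U$. Next apply the realization of $O_{\delta'}$, dilated by the factor $2$. By \eqref{eq:claim}, a point $z\in A_\delta^\pm$ is now at $Uz\pm(2,0)$. Then run the Hamiltonian
\[
-H(x-2,y)-H(x+2,y)
\]
for time $\ell$. Its two terms have disjoint supports, so the point arrives at $z\pm(2,0)$. A fixed flow translates the rectangles $\{2\le\pm x\le3,\ |y|\le1\}$ by $(\mp1,0)$. Altogether $O_\delta$ is realized exactly with cost $C(c'+\ell)$.

\emph{Step 4.} We use this reduction twice and then Step 1. With $\ell'=\log(1/\delta')\le C\log(2+\ell)$ the last gap parameter is $c(\ell')^{-2}$. The total cost is at most
\[
C\big(\ell+\ell'+(\ell')^{2k+2}\big)\le C\ell .
\]
All supports lie in $[-12,12]^2$.
\end{proof}

A \emph{$\delta$-row} is a list of at most four closed rectangles in $[0,1]^2$, with sides at least $1/16$, whose projections to one of the axes have mutual distances at least $\delta$. The \emph{standard map} between two rectangles is the affine bijection whose linear part is diagonal and positive.

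\begin{lemma}[Moving rectangles]\label{lem:row}
Let $0<\delta\le1/2$. Let $(R_i)$ and $(R_i')$ be lists of rectangles in $[0,1]^2$ with $|R_i|=|R_i'|$, and let $F$ be the standard map $R_i\to R_i'$ on each $R_i$.
\begin{enumerate}
\item[(i)] If both lists are $\delta$-rows, then $F$ is realized exactly with cost $C\log(1/\delta)$.
\item[(ii)] Suppose that each list consists of two rectangles with sides at least $1/8$, whose projections to one of the axes have disjoint interiors. Then $F$ is realized with cost $C\log(1/\delta)$ and error $2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:rules}(i) it suffices to send each $R_i$ by the standard map to the square of the same area centered at $(10^4i,0)$. Apply Lemma~\ref{lem:gap} to the at most three gaps in turn, suitably centered and rotated, and dilated by the factors $10$, $100$ and $1000$. Each application translates all rectangles and costs $C\log(1/\delta)$. Afterwards their mutual distances are at least $20$.

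Now turn each rectangle into a square by a hyperbolic linear flow about its center. Then move the squares one at a time to their destinations, along boundedly many segments of bounded length, at distance at least $1$ from the other squares. Each of these motions has a quadratic or linear Hamiltonian with bounded coefficients. Multiply it by a cut-off which equals $1$ near the region swept out and vanishes at distance $1/2$ from that region. The other pieces then stay fixed, and the cost is bounded.

(ii) Shrink all four rectangles about their centers by the factor $1-\delta$. This produces two $(\delta/8)$-rows, leaves the standard maps unchanged, and removes an area of at most $2\delta$ from the domain. Now apply (i).
\end{proof}

\subsection{Permutations of a Square}\label{sec:square}

Divide a square into $2^\nu\times2^\nu$ congruent pixels, $\nu\ge1$, and put $m=2\nu$. If the relative coordinates of a pixel begin with the binary digits $x_1\dots x_\nu$ and $y_1\dots y_\nu$, its \emph{address} is
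\[
z=(y_\nu,\dots,y_1,x_1,\dots,x_\nu)\in\F_2^m .
\]
A permutation $\pi$ of $\F_2^m$ defines a map $P_\pi$ of the square which translates pixels.

\begin{definition}[Rank and switches]
A permutation $\pi$ of $\F_2^m$ has \emph{rank at most $q$} if all differences $\pi(z)-z$ lie in one linear subspace of dimension at most $q$. A \emph{switch} is a permutation of rank at most one. Equivalently, it has the form $z\mapsto z+f(z)v$, where $v\in\F_2^m$ and $f:\F_2^m\to\{0,1\}$ satisfies $f(z+v)=f(z)$.
\end{definition}

The next lemma is the classical decomposition of Bene\v{s} \cite{Benes}. We include the short proof.

\begin{lemma}\label{lem:benes}
A permutation of rank at most $q\ge1$ is a product of at most $2q-1$ switches.
\end{lemma}

\begin{proof}
Let the differences lie in $V$ with $\dim V=q\ge2$. Choose $v\in V$ and a linear form $\kappa$ with $\kappa(v)=1$. Join each $z$ to $z+v$ and to $\pi^{-1}(\pi(z)+v)$. This graph is a union of two perfect matchings, so it has a proper coloring $c:\F_2^m\to\F_2$. Hence
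\[
\sigma_1(z)=z+\big(\kappa(z)+c(z)\big)v,\qquad
\sigma_2(z)=z+\big(\kappa(z)+c(\pi^{-1}z)\big)v
\]
are switches. We have $\kappa(\sigma_1z)=c(z)=\kappa(\sigma_2\pi z)$. The differences of $\sigma_2\pi\sigma_1^{-1}$ therefore lie in $V\cap\ker\kappa$, and induction applies.
\end{proof}

We now set up the horseshoe. Put
\[
M=(k+2)m,\qquad\theta=2^{-1-1/M},\qquad\alpha=1-2\theta .
\]
Then
\begin{equation}\label{eq:theta}
\tfrac14\le\theta<\tfrac12,\qquad(2\theta)^M=\tfrac12,\qquad\alpha\ge\frac1{2M}.
\end{equation}
Let $I=[0,1]$ and $\phi_a(t)=\theta t+a(1-\theta)$ for $a\in\{0,1\}$. For a binary word $w=w_1\dots w_j$ put $I_w=\phi_{w_1}\circ\dots\circ\phi_{w_j}(I)$. The \emph{tiles} are the rectangles $X_w=I_w\times I$ for the words $w$ of length $M$. We write $w=(z,z',c)$, where $z$ has length $m$, $z'$ has length $M-m-1$, and $c$ is one auxiliary bit. By \eqref{eq:theta} the tiles with $c=0$ have total area $1/4$, independently of $m$.

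\begin{lemma}[Switching tiles]\label{lem:switch}
Let $\sigma$ be a switch. The map which translates every $X_{(z,z',0)}$ onto $X_{(\sigma z,z',0)}$ is realized exactly with cost $CM\log M$.
\end{lemma}

\begin{proof}
Write $\sigma z=z+f(z)v$.

\emph{Step 1: reading the table.} The intervals $I_z$, $z\in\F_2^m$, have mutual distances at least $\alpha\theta^{m-1}$. Hence there is a smooth function $g$ which equals $f(z)$ near each $I_z$ and satisfies $\|g\|_{C^{k+1}}\le C(\alpha\theta^{m-1})^{-k-1}$. Let $\chi$ be a fixed cut-off which equals $1$ near $I^2$, and consider
\[
H(x,y)=s\,g(x)\,y\,\chi(x,y),\qquad s=(1-\theta)\theta^{M-1}.
\]
On $I_z\times I$ its field is $(sf(z),0)$. Moreover $I_{(z,z',1)}=I_{(z,z',0)}+s$, and both intervals lie in $I_z$. The time-one map $L_f$ therefore translates $X_{(z,z',0)}$ onto $X_{(z,z',f(z))}$. Its cost is at most
\[
C\theta^{M-1-(m-1)(k+1)}\alpha^{-k-1}\le C\,2^{-m}(2M)^{k+1}\le C .
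\]

\emph{Step 2: acting on the bit.} The horseshoe map
\[
B(\phi_a(x),y)=(x,\phi_a(y))\qquad(x,y\in I,\ a\in\{0,1\})
\]
consists of the standard maps $I_a\times I\to I\times I_a$. For a permutation $\gamma$ of $\{0,1\}^2$, let $G_\gamma$ translate each $I_{ab}\times I$ onto $I_{\gamma(ab)}\times I$. All these lists of rectangles are $1/(8M)$-rows. By Lemma~\ref{lem:row}(i), $B^{\pm1}$ and $G_\gamma$ are realized exactly with cost $C\log M$. We have
\begin{equation}\label{eq:shift}
B^j(X_w)=I_{w_{j+1}\dots w_M}\times I_{w_j\dots w_1}.
\end{equation}
Thus $B^{-(j-1)}G_\gamma B^{j-1}$ translates tiles, and it acts on their words by applying $\gamma$ at the positions $j,j+1$.

Put $v_j=0$ for $j>m$. For $j=M-1,\dots,1$ apply $(a,c)\mapsto(c,a+v_jc)$ at the positions $j,j+1$. Then exchange the positions $j,j+1$ for $j=1,\dots,M-1$. The auxiliary bit travels to the front and back, and the total effect is
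\[
\Sigma_v:(z,z',c)\mapsto(z+cv,z',c).
\]
Consecutive values of $j$ differ by at most one. After cancelling powers of $B$, at most $6M$ factors $B^{\pm1}$ and $G_\gamma$ remain. So $\Sigma_v$ is realized exactly on the tiles with cost $CM\log M$.

\emph{Step 3: erasing the bit.} Since $f(\sigma z)=f(z)$, the composition $L_f^{-1}\Sigma_vL_f$ acts by
\[
(z,z',0)\mapsto(z,z',f(z))\mapsto(\sigma z,z',f(\sigma z))\mapsto(\sigma z,z',0).\qedhere
\]
\end{proof}

It remains to bring a solid square onto the tiles. Let $Q_0=[0,1/2]^2$. Divide the pixel of $Q_0$ with address $z$ into $2^{M-m-1}$ congruent vertical strips $Y_{z,z'}$, labelled in binary order from left to right.

\begin{lemma}[Loading]\label{lem:load}
Let $F$ be the standard map $Y_{z,z'}\to X_{(z,z',0)}$ on each strip. Then $F$ is realized with cost $CM\log(M/\eps)$ and error $\eps/2$.
\end{lemma}

\begin{proof}
Put $l_j=\frac14(2\theta)^{-j}$. By \eqref{eq:theta}, $l_0=1/4$ and $l_{M-1}=\theta$. We compose the following standard maps, all of which preserve area.
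\begin{enumerate}
\item Send $Q_0$ to $[0,l_0]\times I$.
\item Send the lower half of this rectangle to its left half and the upper half to its right half, and do this $\nu$ times. Each time the leading digit of $y$ becomes the leading digit of $x/l_0$. In the end $Y_{z,z'}$ has become the strip of full height in which the digits of $x/l_0$ begin with $w_1\dots w_{M-1}=(z,z')$.
\item For $j=0,\dots,M-2$, send the left half of $[0,l_j]\times I$ to $[0,l_{j+1}]\times I_0$ and the right half to $[0,l_{j+1}]\times I_1$. The strip becomes $I_0\times I_{w_{M-1}\dots w_1}$.
\item Apply $B^{-(M-1)}$. By \eqref{eq:shift} the result is $X_{(z,z',0)}$.
\end{enumerate}
The composition is $F$. The maps in 1 and 4 are realized exactly by Lemma~\ref{lem:row}(i). To the at most $2M$ maps in 2 and 3 we apply Lemma~\ref{lem:row}(ii) with $\delta=\eps/(8M)$.
\end{proof}

For $m\ge2$ and $q\ge1$ we abbreviate
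\[
\Gamma(m,q,\eps)=m\big(q\log m+\log(1/\eps)\big).
\]
Increasing $m$ and $q$ by bounded amounts, or dividing $\eps$ by a constant, changes $\Gamma$ by a bounded factor. We use this below without comment.

\begin{proposition}\label{prop:square}
If $\pi$ has rank at most $q$, then $P_\pi:Q_0\to Q_0$ is realized with cost $C\Gamma(m,q,\eps)$ and error $\eps$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:benes} and~\ref{lem:switch}, the map $\Pi$ which translates $X_{(z,z',0)}$ onto $X_{(\pi z,z',0)}$ is realized exactly with cost $CqM\log M$. The map $F$ of Lemma~\ref{lem:load} has the same linear part on all strips. Hence $F^{-1}\Pi F$ translates $Y_{z,z'}$ onto $Y_{\pi z,z'}$, that is, it equals $P_\pi$. Lemma~\ref{lem:rules}(i) gives the claim.
\end{proof}

\subsection{Permutations of a Window}

The flow of Proposition~\ref{prop:square} disturbs the surroundings of the square. We remove this defect by commutators. From now on $W=\Omega$, and $RQ$ denotes the square concentric with $Q$ and $R$ times as wide.

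\begin{lemma}\label{lem:pure}
There is an absolute constant $R$ with the following property. Let $Q$ be a square with $RQ\subset\Omega$, and let $\pi$ be a permutation of its $2^m$ pixels of rank at most $q$. Then $P_\pi$, extended to $\Omega$ by the identity, is realized with cost $C\Gamma(m,q,\eps)$ and error $\eps$. Here $C$ depends on $k$ and on the size of $Q$.
\end{lemma}

\begin{proof}
Choose $R$ so that Proposition~\ref{prop:square}, rescaled to $Q$ or to $2Q$, uses only flows in $RQ$. Let $\sigma:\Omega\to\Omega$ exchange the upper and lower halves of $Q$ by translations and fix all other points. We realize $\sigma$ first.

Let $\rho$ be the time-one map of a radial Hamiltonian, supported inside the disc inscribed in $2Q$, which turns the disc circumscribed about $Q$ by $180^\circ$. Let $g:2Q\to2Q$ exchange the two left quarters of $Q$ by translations and fix the rest of $2Q$. This is a permutation of $4\times4$ pixels, so it is realized with cost $C\log(1/\eps)$ and error $\eps$. By Lemma~\ref{lem:rules}, the map $\rho^{-1}(g^{-1}\rho g)$, extended by the identity, is realized on all of $\Omega$ with cost $C\log(1/\eps)$ and error $3\eps$. The map $\rho^{-1}g^{-1}\rho$ exchanges the two right quarters of $Q$ by translations and fixes the rest. Hence $\rho^{-1}g^{-1}\rho g=\sigma$.

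Every cycle is a product of two involutions of its support. So $\pi$ is a product of two involutions of rank at most $q$, and we may assume that $\pi^2=\mathrm{id}$. Subdivide the pixels once more, and let $e$ be one of the two new digits. The permutation $\pi$ neither reads nor changes $e$. Define three involutions of the finer pixels:
\begin{itemize}
\item $\tau$ flips the digit $e$;
\item $\omega$ exchanges the digits $e$ and $y_1$;
\item $\varphi$ applies $\pi$ if $e=1$ and does nothing if $e=0$.
\end{itemize}
Since $\sigma$ flips $y_1$, we have
\[
\tau=\omega\sigma\omega,\qquad\pi=(\varphi\tau\varphi)\,\tau .
\]
The permutations $\omega$ and $\varphi$ have rank at most $1$ and $q$, so Proposition~\ref{prop:square} realizes them on $Q$. Lemma~\ref{lem:rules}(ii) now realizes first $\tau$ and then $\varphi\tau\varphi$ on all of $\Omega$, and the claim follows.
\end{proof}

Let $K$ be a window. The convex hull $\widehat K$ of $\overline K$ is a compact subset of $\Omega$. Fix $n_1\ge n_0$ so large that $RQ\subset\Omega$ for every closed square $Q$ of side $2^{1-n_1}$ which meets $\widehat K$. We call the pixels of level $n_1$ \emph{cells} and write $K=Q_1\cup\dots\cup Q_p$ with cells $Q_i$. A pixel of level $n_1+\nu$ in $K$ is then a pair $(i,z)$, where $z\in\F_2^m$, $m=2\nu$, is its address in $Q_i$. From now on constants may depend on $\Omega$, $K$, $k$ and $T$.

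\begin{proposition}\label{prop:window}
Let $V\subset\F_2^m$ be a subspace of dimension $q\ge1$. Let $\pi$ be a permutation of the pixels $(i,z)$ which preserves every set $\{1,\dots,p\}\times(z+V)$. Then $P_\pi:\Omega\to\Omega$ is realized with cost $C\Gamma(m,q,\eps)$ and error $\eps$.
\end{proposition}

\begin{proof}
The family of cells whose closures meet $\widehat K$ is connected through common edges. Two adjacent members lie in a square of $2\times2$ cells to which Lemma~\ref{lem:pure} applies. Transpositions of adjacent members generate all permutations of this finite family. Hence every such permutation is realized on $\Omega$ with cost $C\log(1/\eps)$ and error $\eps$.

Write $\pi$ as a product of two involutions which preserve its cycles. In each of them, group the transpositions according to the cells which they join. This writes $\pi$ as a product of at most $p(p+1)$ permutations, each of which is supported in at most two cells and changes $z$ only by elements of $V$. After conjugation by a permutation of cells, such a factor is supported in two adjacent cells. As a permutation of a square of $2\times2$ cells containing them, it has rank at most $q+2$. Lemmas~\ref{lem:pure} and~\ref{lem:rules}(i) finish the proof.
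\end{proof}

\begin{theorem}[Realization of permutations]\label{thm:perm}
Let $K$ be a window of level $n_0$. There is a constant $C=C(\Omega,K,k,T)$ with the following property. For every $n\ge n_0$, every permutation $\pi$ of the pixels of level $n$ in $K$ and every $0<\eps\le1/2$ there is a smooth control $b$ with
\[
\big|\{x\in\Omega:\Phi_b(x)\ne P_\pi(x)\}\big|\le\eps,\qquad
\|b\|_k\le C\,n\big(n\log n+\log(1/\eps)\big).
\]
\end{theorem}

\begin{proof}
The map $P_\pi$ also permutes the pixels of level $n_1+n$ by translations. Apply Proposition~\ref{prop:window} with $m=q=2n$ and $V=\F_2^m$.
\end{proof}

\section{Matching of Images}

\subsection{Cost of a Match}

To match two images one need not prescribe the destination of each pixel. We use this freedom to choose a permutation whose rank depends only on the accuracy.

\begin{theorem}[Cost of a match]\label{thm:match}
Let $K$ be a window of level $n_0$, and let $u_0,u_T$ be images with the same histogram. For $n\ge n_0$ put
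\[
\eta=\|u_0-E_nu_0\|_{L^1(K)}+\|u_T-E_nu_T\|_{L^1(K)}+\|u_0-u_T\|_{L^1(\Omega\setminus K)} .
\]
For every integer $r\ge1$ there is a smooth control $b$ with
\[
\|S(u_0,b)-u_T\|_{L^1(\Omega)}\le2\eta+2^{-r},\qquad
\|b\|_k\le C\,r\,(n+r)\log(n+r).
\]
The constant depends only on $\Omega$, $K$, $k$ and $T$.
\end{theorem}

\begin{proof}
Write $\bar u_0=E_nu_0$ and $\bar u_T=E_nu_T$. For a set $Z$ let $F_{u,Z}(t)=|\{u\le t\}\cap Z|/|Z|$. Since the histograms agree,
\[
|K|\big(F_{u_0,K}(t)-F_{u_T,K}(t)\big)=|\{u_T\le t\}\setminus K|-|\{u_0\le t\}\setminus K| .
\]
The layer cake formula and the triangle inequality give
\begin{equation}\label{eq:hist}
|K|\int_0^1|F_{\bar u_0,K}-F_{\bar u_T,K}|\,dt\le\eta .
\end{equation}

Let $q$ be the least positive even integer with $|K|2^{-q/2}\le2^{-r-1}$, so that $q\le Cr$. We use the pixels of level $n_1+n+q/2$ and write them as $(i,a,j)$. Here $a\in\F_2^{2n}$ collects the first $n$ digits of both coordinates within $Q_i$, and $j\in\F_2^q$ collects the others. The functions $\bar u_0$ and $\bar u_T$ do not depend on $j$. For a linear map $L:\F_2^q\to\F_2^{2n}$, the cosets of $V=\{(Lj,j):j\in\F_2^q\}$ divide $K$ into the sets
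\[
Z_a=\{(i,a+Lj,j):1\le i\le p,\ j\in\F_2^q\},\qquad a\in\F_2^{2n},
\]
which all have the same area.

Choose $L$ and $a$ independently and uniformly at random. The points $a+Lj$, $j\in\F_2^q$, are then uniformly distributed and pairwise independent. For $\bar u\in\{\bar u_0,\bar u_T\}$ and fixed $t$, the number $F_{\bar u,Z_a}(t)$ is thus an average of $2^q$ pairwise independent variables with values in $[0,1]$ and mean $F_{\bar u,K}(t)$. Its variance is at most $2^{-q}/4$, so
\[
\mathbb E\,|F_{\bar u,Z_a}(t)-F_{\bar u,K}(t)|\le\tfrac12\,2^{-q/2}.
\]
Together with \eqref{eq:hist} this shows that some $L$ satisfies
\begin{equation}\label{eq:blocks}
\sum_a|Z_a|\int_0^1|F_{\bar u_0,Z_a}-F_{\bar u_T,Z_a}|\,dt\le\eta+|K|2^{-q/2}.
\end{equation}

Fix such an $L$. In each $Z_a$ list the pixels once in increasing order of $\bar u_0$ and once in increasing order of $\bar u_T$, and let $\pi$ send the first list to the second. Within $Z_a$ the sublevel sets of $\bar u_0$ and $\bar u_T\circ P_\pi$ are nested. Hence $\|\bar u_0-\bar u_T\circ P_\pi\|_{L^1(K)}$ equals the left side of \eqref{eq:blocks}. It follows that
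\[
\|u_0-u_T\circ P_\pi\|_{L^1(\Omega)}\le2\eta+2^{-r-1}.
\]
Apply Proposition~\ref{prop:window} with $m=2n+q$ and $\eps=2^{-r-1}$. The cost is at most $Cr(n+r)\log(n+r)$, and
\[
\|S(u_0,b)-u_T\|_{L^1}=\|u_0-u_T\circ\Phi_b\|_{L^1}\le2\eta+2^{-r}.\qedhere
\]
\end{proof}

For $u\in BV(\Omega)$ the Poincar\'e inequality on each pixel gives
\begin{equation}\label{eq:poincare}
\|u-E_nu\|_{L^1(K)}\le C\,2^{-n}|Du|(\Omega).
\end{equation}
Consequently, two $BV$ images with the same histogram which agree near $\partial\Omega$ are matched to accuracy $\eps$ with $\|b\|_k=O(\log^2(1/\eps)\log\log(1/\eps))$ as $\eps\to0$.

\subsection{Optimal Value of the Cost Functional}

\begin{theorem}[Optimal value]\label{thm:value}
Let $u_0,u_T\in BV(\Omega)$ be images, and let $K$ be a window such that either
\begin{enumerate}
\item[(a)] $u_0=u_T=0$ outside $K$, or
\item[(b)] $u_0=u_T$ outside $K$ and the two images have the same histogram.
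\end{enumerate}
With $d$ from \eqref{eq:d} and a constant $C$ independent of $\lambda$, we have for $0<\lambda\le e^{-3}$
\[
0\le\inf J_\lambda-\frac{d^2}2\le C\lambda\,\Big(\log\frac1\lambda\Big)^4\Big(\log\log\frac1\lambda\Big)^2 .
\]
If in addition both images are constant on the pixels of some fixed level in $K$, the right side can be replaced by $C\lambda\log^2(1/\lambda)$.
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:d}. In both cases $d$ is also the $L^2$ distance between the decreasing rearrangements of $u_0|_K$ and $u_T|_K$. Let $n\ge n_0$ be minimal with $2^{-n}\le\lambda^2$. Since the images are bounded, \eqref{eq:poincare} gives $\|u-E_nu\|_{L^2(K)}\le C\lambda$ for $u=u_0$ and $u=u_T$.

Let $\pi$ send the pixels of level $n$ in $K$, ordered by the values of $E_nu_0$, to the same pixels ordered by the values of $E_nu_T$. Then
\[
\|E_nu_0-(E_nu_T)\circ P_\pi\|_{L^2(K)}=\|(E_nu_0)^*-(E_nu_T)^*\|_{L^2(0,|K|)}\le d+C\lambda .
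\]
Theorem~\ref{thm:perm} with $k=3$ and $\eps=\lambda^2$ yields a smooth control with
\[
\|S(u_0,b)-u_T\|_{L^2}\le d+C\lambda,\qquad\|b\|_3\le C\log^2(1/\lambda)\log\log(1/\lambda).
\]
Inserting it into \eqref{eq:J} proves the first claim. For the second claim keep $n$ fixed, so that $\|b\|_3\le C\log(1/\lambda)$.
\end{proof}

For a minimizer $b_\lambda$, the same bounds hold for $\|S(u_0,b_\lambda)-u_T\|_{L^2}^2-d^2$. In case (a) no relation between the contents of the two images has been assumed.

\subsection{Comparison of the Two Penalties}

We now compare the $H^1$ penalty of the algorithms in \cite{CL} with penalties of higher order. Let $b\in L^1([0,T];H^1_0(\Omega)^2)$ be divergence free. By \cite{DL} we have $S(u_0,b)=u_0\circ Y$, where $Y$ is the measure preserving inverse of the regular Lagrangian flow at time $T$. We use the estimate of Crippa and De Lellis \cite{CDL} in the following form, see also \cite{BN}. There is a function $g\ge0$ such that, for all $x,x'$ outside a null set,
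\begin{equation}\label{eq:cdl}
|Y(x)-Y(x')|\le|x-x'|\,e^{g(x)+g(x')},\qquad\|g\|_{L^2}\le C_0\int_0^T\|\nabla b(t)\|_{L^2}\,dt .
\end{equation}
Here $C_0$ is an absolute constant, and $g(x)$ is a constant times the integral of the maximal function of $|\nabla b|$ along the trajectory ending at $x$.

\begin{theorem}[From $H^1$ to $C^k$]\label{thm:h1}
Let $u_0$ be an image and $0<\eps\le1/2$. There is a constant $C=C(\Omega,k,T,u_0,\eps)$ with the following property. If $b\in L^1([0,T];H^1_0(\Omega)^2)$ is divergence free and $\int_0^T\|\nabla b\|_{L^2}\,dt\le\Lambda$ with $\Lambda\ge2$, then some smooth control $\tilde b$ satisfies
\[
\|S(u_0,\tilde b)-S(u_0,b)\|_{L^1(\Omega)}\le\eps,\qquad\|\tilde b\|_k\le C\Lambda\log\Lambda .
\]
\end{theorem}

\begin{proof}
Let $0<\delta\le1/2$. Choose a window $K$ with $|\Omega\setminus K|\le\delta$ and a Lipschitz image $f$ with $\|u_0-f\|_{L^1}\le\delta$. The image $u_T=u_0\circ Y$ has the same histogram as $u_0$. By \eqref{eq:cdl}, the complement of $G=\{g\le C_0\Lambda\delta^{-1/2}\}$ has measure at most $\delta$, and $Y$ is Lipschitz on $G$ with constant $\exp(2C_0\Lambda\delta^{-1/2})$.

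Hence there is a level $n$ with $n_0\le n\le C\Lambda$, where $C$ depends on $K$, $f$ and $\delta$, such that $f$ and $f\circ Y$ both oscillate by at most $\delta$ on $P\cap G$ for each pixel $P$ of level $n$. So $u_0$ and $u_T$ are within $(2+|\Omega|)\delta$ in $L^1(K)$ of functions which are constant on these pixels. Since $E_n$ is a projection of norm one in $L^1(K)$, the quantity $\eta$ of Theorem~\ref{thm:match} is at most $(9+4|\Omega|)\delta$. Apply that theorem with $r=\lceil\log_2(1/\delta)\rceil$ and $\delta=\eps/(19+8|\Omega|)$.
\end{proof}

\section{Lower Bounds}

The following elementary examples show how much room is left in the upper bounds. In this section $b$ is any field admissible in \eqref{eq:J}, and $\Lambda=\int_0^T\mathrm{Lip}(b(t))\,dt$. By Gronwall's lemma $\Phi_b$ is Lipschitz with constant $e^\Lambda$. Moreover $\Lambda\le C\|b\|_k$ for smooth controls, and $\Lambda^2\le C\int_0^T\|\nabla\Delta b\|_{L^2}^2\,dt$ by the Sobolev embedding.

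\begin{proposition}\label{prop:lower}
The following estimates hold with positive constants independent of $b$, $n$ and $\lambda$.
\begin{enumerate}
\item[(i)] Let the window $Q$ be a single pixel of level $n_0$. Let $u_0$ be the indicator of its left half, and let $u_T$ be the indicator of a checkerboard of pixels of level $n>n_0$ in $Q$. If $\|S(u_0,b)-u_T\|_{L^1}\le|Q|/8$, then $\Lambda\ge n\log2-C$.
\item[(ii)] In a window, let $u_0$ be the indicator of two pixels with a common edge, and let $u_T$ be the indicator of two pixels at positive distance, all of one fixed level. Then $\|S(u_0,b)-u_T\|_{L^1}\ge ce^{-\Lambda}$, and $\inf J_\lambda\ge c\lambda\log^2(1/\lambda)$ for small $\lambda$.
\item[(iii)] If $u_0=1$ and $u_T=0$ near some point of $\partial\Omega$, then $\inf J_\lambda\ge c\sqrt\lambda$ for $0<\lambda\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The image $u=S(u_0,b)$ is the indicator of a set whose boundary has length at most $Ce^\Lambda$. By \eqref{eq:poincare},
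\[
\frac{|Q|}2=\|u_T-E_{n-1}u_T\|_{L^1(Q)}\le2\|u-u_T\|_{L^1}+C2^{-n}e^\Lambda\le\frac{|Q|}4+C2^{-n}e^\Lambda .
\]

(ii) Write $u_0=\mathbf 1_D$ and $u_T=\mathbf 1_{A\cup A'}$, and put $s=\mathrm{dist}(A,A')$. Let $\mu=|\Phi_b(D)\,\triangle\,(A\cup A')|$ be the $L^1$ error. We may assume that $\mu\le|A|/2$. On the rectangle $D$ consider $f=\min\{\mathrm{dist}(\Phi_b,A),s\}$. It equals $0$ on $D\cap\Phi_b^{-1}(A)$ and $s$ on $D\cap\Phi_b^{-1}(A')$. Each of these sets has measure at least $|A|/2$, and the rest of $D$ has measure at most $\mu$. The Poincar\'e inequality gives
\[
c\le\int_D|\nabla f|\,dx\le e^\Lambda\mu .
\]
The squared $L^2$ error also equals $\mu$, so $J_\lambda(b)\ge c(e^{-\Lambda}+\lambda\Lambda^2)$. The last claim follows by distinguishing whether or not $\Lambda\le\frac12\log(1/\lambda)$.

(iii) Let $u_0=1$ and $u_T=0$ in $\Omega\cap B(x_0,2s)$, where $x_0\in\partial\Omega$. Put $\varrho=\mathrm{dist}(\cdot,\partial\Omega)$ and $N=1+\int_0^T\|b\|_{H^3}\,dt$. The zero extension of $b(t)$ lies in $H^3(\R^2)^2$ and hence is of class $C^{1,1/2}$. Therefore $|b(t,x)|\le C\|b(t)\|_{H^3}\,\varrho(x)^{3/2}$, and $\varrho^{-1/2}$ changes by at most $CN$ along a trajectory.

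If $c_0$ is a sufficiently small constant, a trajectory which starts in $\{\varrho\le c_0N^{-2}\}$ thus stays in $\{\varrho\le4c_0N^{-2}\}$ and has length at most $Cc_0^{3/2}N^{-2}\le s$. The part of the first layer which lies in $B(x_0,s)$ has measure at least $cN^{-2}$. It carries the value $1$ to points where $u_T=0$. Hence
\[
J_\lambda(b)\ge c\big(N^{-2}+\lambda(N-1)^2\big)\ge c'\sqrt\lambda .\qedhere
\]
\end{proof}

By (i), the bound of Theorem~\ref{thm:match} at a small fixed accuracy is optimal up to the factor $\log n$. By (ii), the order $\log(1/\eps)$ in Theorem~\ref{thm:perm} and the order $\lambda\log^2(1/\lambda)$ for pixel images in Theorem~\ref{thm:value} are optimal. The images in (iii) may have the same histogram, so Theorem~\ref{thm:value} fails without a condition at the boundary.

\section{Conclusion and Outlook}

Away from the boundary, the order of a Sobolev penalty has little influence on which images an incompressible flow can match approximately. In all our upper bounds the order $k$ enters only through the constant. For $BV$ images on a black background the $H^3$ model comes within $\lambda$ times a power of $\log(1/\lambda)$ of the best match which the histograms allow. A residual of this size is therefore no evidence that the two images are related by a plausible motion.

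These statements are asymptotic. The constants are large, and the intermediate frames of our flows are thoroughly scrambled. We do not claim that optimal controls look like this.

Two gaps remain open. We do not know whether the factor $\log n$ in Theorem~\ref{thm:match} can be removed. For $BV$ images with the same histogram which agree near the boundary, the worst-case cost of accuracy $\eps$ lies between $\log(1/\eps)$ and $\log^2(1/\eps)\log\log(1/\eps)$, and we have not determined its exact order. It would also be interesting to study penalties which force analytic fields, such as those given by Gaussian kernels, since the first step in the proof of Lemma~\ref{lem:switch} is not available for them.

\end{document}
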